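# Label Drift Supervises Feature Updates: Minimax Rates for Online Label Shift Adaptation with Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online label shift, where class proportions drift and test labels are never revealed. The guarantee of Wu et al. (2024) for online feature updates requires exact confusion matrices, and it compares the learner only with its own features, however poor they are. We give an algorithm that competes in every round with the best model in the whole class, feature extractor included, using only $n$ labeled examples per class. The drift itself supplies the supervision. The class dimension $d$ enters the regret only through $\sqrt{d/(n+N_t)}$, where $N_t$ is an explicit number of labels that the first $t$ unlabeled batches are worth. For two classes and a well-conditioned pretrained model, we prove a matching lower bound up to logarithmic factors. We also prove that methods with frozen features can suffer constant regret on instances where ours vanishes, and we extend the guarantee to generalized label shift with a fixed test domain.

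## 1 Introduction

A deployed classifier meets class proportions that change over time, and it seldom learns the true labels. A chest X-ray classifier, for example, sees more pneumonia in winter than in summer, although the disease looks the same in both seasons. *Online label shift* (OLS) models this situation: the label marginal $q_t$ drifts, the class-conditional distributions stay fixed, and only small unlabeled batches arrive [1].

Most OLS algorithms reweight a pretrained model $f_0$ or retrain its last layer [1, 2, 3]. Wu et al. [4] also update the feature extractor by self-supervised learning, which produces models $f_t''$. Their main theorem, in the form given in their appendix and with logarithms suppressed, reads

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\ell(f_t;\mathcal P_t)\Big]\le \mathbb E\Big[\frac1T\sum_{t=1}^T\ell\big(g(\cdot;f_t'',q_t/q_0);\mathcal P_t\big)\Big]+\tilde O\Big(\frac{K^{1/6}V_T^{1/3}}{\underline\sigma^{2/3}T^{1/3}}+\frac{K}{\underline\sigma\sqrt T}\Big).\tag{1}
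$$

Here $g$ denotes reweighting, $q_0$ is the training marginal, $K$ is the number of classes, and $V_T$ is the variation of the marginals. The number $\underline\sigma$ is the least singular value among the confusion matrices of $f_1''=f_0,f_2'',\dots,f_T''$.

This result leaves two gaps. First, nothing controls the first term on the right. That feature updates reduce it is checked in [4] only by experiment. Second, the true confusion matrices are assumed known, which amounts to unlimited labeled data. Yet scarcity of labeled data is a main reason to learn features at test time.

This paper closes both gaps with *Online Label Shift adaptation with Drift-supervised Feature Updates* (OLS-DFU).

1. **A stronger comparator from finitely many labels (Theorem 1).** We replace the first term of (1) by the loss of the best model in the class at each round. For bounded losses, we need no Lipschitz condition and no known confusion matrix. Only the confusion matrix of $f_0$ has to be invertible. A hedged version also keeps a sharpened form of (1) (Corollary 2).
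2. **The value of the unlabeled stream (Theorems 1 and 4).** The stream is worth $N_t$ labels per class, where $N_t$ has three regimes. For two classes and constant conditioning, the resulting regret is minimax optimal up to logarithms.
3. **A provable gain from feature updates (Theorem 5).** Frozen features incur regret of order $\min\{1,\sqrt{d/n}\}$ even with an oracle for the last layer. On the same instances, OLS-DFU has regret $\tilde O(T^{-1/3}+n^{-1/2}+\sqrt{d/T})$.
4. **Generalized label shift (Theorem 3).** We give a guarantee for a fixed, shifted test domain. No theorem in [4] covers this setting.

## 2 Problem Setting & Related Work

Let $\Delta^{K-1}$ be the probability simplex. A classifier is a map $f:\mathcal X\to\Delta^{K-1}$. An unmarked norm is Euclidean for vectors and spectral for matrices. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\tilde O$ also hides powers of $\log(2KT)$.

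**Online label shift adaptation.** The class-conditional distributions $P_1,\dots,P_K$ and the marginals $q_1,\dots,q_T\in\Delta^{K-1}$ are unknown and fixed in advance. Under $\mathcal P_t$, we have $y\sim q_t$ and $x\sim P_y$. The learner holds a fixed pretrained model $f_0$ and a labeled set $D'$ with $n\ge1$ draws from each $P_k$. In round $t$ it outputs $f_t$, and then receives inputs $S_t=\{x_t^1,\dots,x_t^B\}$ drawn from $\mathcal P_t$. All draws are independent.

The loss $\ell_{\rm sup}$ takes values in $[0,1]$. Examples are the 0-1 loss and a clipped, rescaled cross-entropy. Define

$$
r(f)[k]=\mathbb E_{x\sim P_k}\ell_{\rm sup}(f(x),k),\qquad \ell(f;\mathcal P_t)=\langle q_t,r(f)\rangle .
$$

For a model class $\mathcal F$, the regret is

$$
\mathrm{Reg}=\mathbb E\Big[\frac1T\sum_{t=1}^T\ell(f_t;\mathcal P_t)\Big]-\frac1T\sum_{t=1}^T\inf_{f\in\mathcal F}\ell(f;\mathcal P_t).
$$

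The main example takes $\mathcal F$ to be all reweightings of all networks of a given architecture. The comparator is then at most the first term of (1), whichever self-supervised method produced the $f_t''$.

**Assumption 1.** For each $k$, the class $\{x\mapsto\ell_{\rm sup}(f(x),k):f\in\mathcal F\}$ has pseudo-dimension at most $d$, where $d\ge1$. Suprema over $\mathcal F$ are measurable.

**Assumption 2.** The unknown confusion matrix $C$, with columns $\mathbb E_{x\sim P_k}f_0(x)$, has least singular value $\sigma>0$.

Note that $\underline\sigma\le\sigma\le1$. We describe the drift by its *variation* and its *excitation*:

$$
V_t=\sum_{i=2}^t\|q_i-q_{i-1}\|_1,\qquad \Lambda_t=\lambda_{\min}\Big(\sum_{i=1}^tq_iq_i^\top\Big).
$$

**Guarantees for online label shift.** Wu et al. [1] bound static regret over reweightings of $f_0$. Bai et al. [2] bound dynamic regret over convex models. Baby et al. [3] obtain the optimal dependence on $T$ and $V_T$ against the oracle reweighting of $f_0$, and they remark that estimating $C$ adds an error of order $n^{-1/2}$. They compete with a general class only when online labels are available. One can also track $q_t$ and minimize a reweighted empirical risk on $D'$, but this costs $\sqrt{d/n}$ however long the stream is. None of these bounds, nor (1), shows that the stream reduces the cost of learning the model.

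**Learning from mixtures with different proportions.** When the proportions are *known*, signed weights recover class-conditional expectations from unlabeled data. This idea appears in Maiboroda [5], and in risk minimization in Lu et al. [6], Scott and Zhang [7], and Tang et al. [8]. It is our starting point. Here the proportions are unknown, may change in every round, and are seen through as few as one or two inputs per round.

**Online generalized label shift.** In generalized label shift [9], only the conditional law of a feature $h(x)$ given $y$ is invariant. Wu et al. [4] formulate the online version and study it experimentally. We return to it in Section 3.4.

## 3 Method

### 3.1 Three Design Principles

**Principle 1: turn drift into signed labels.** Suppose weights $w_i$ satisfy $\sum_iw_iq_i=e_k$. Then $\sum_iw_i\ell_{\rm sup}(f(x_i^1),k)$ is unbiased for $r(f)[k]$, and its uniform error over $\mathcal F$ is $O(\sqrt d\,\|w\|)$. Such weights are worth $\|w\|^{-2}$ labels of class $k$.

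**Principle 2: choose the weights from a small, independent space.** In place of $q_i$ we have the black-box estimate $s(x)=\hat C^{-1}f_0(x)$ of Lipton et al. [10], where $\hat C$ is the empirical confusion matrix on $D'$. Unrestricted weights would fit the noise in these estimates. We therefore restrict the weights to a low-dimensional space built from a separate half of the stream, as in split-sample instrumental variables [11].

**Principle 3: do not require the drift to be trackable.** The space only needs to be *correlated* with the path $(q_i)$. Small fluctuations that a tracker would smooth away can still carry information in aggregate. We use Haar thresholding [12], but leave all coefficients above a cutoff scale unthresholded, and we include every cutoff.

### 3.2 Online Label Shift Adaptation with Drift-Supervised Feature Updates

Set

$$
\gamma=1+\sqrt{3\log(2KT)},\qquad \hat\sigma=\sigma_{\min}(\hat C),\qquad \nu=\gamma/\hat\sigma .
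$$

If $\hat C$ is singular, output any member of $\mathcal F$ throughout. Otherwise choose $f_1\in\mathcal F$ and $\hat q_1\in\Delta^{K-1}$ arbitrarily, and run three steps after each batch $S_t$.

**(1) Tracking the marginal.** For $j\le t$, let $\bar s_j$ be the average of $s(x_i^1)$ over the last $j$ rounds. Put $\rho=\sqrt K\nu$. Find the largest $\hat\jmath\le t$ for which the balls

$$
\{u:\|u-\bar s_j\|_1\le2\rho/\sqrt j\},\qquad j\le\hat\jmath,
$$

have a common point. Let $\hat q_{t+1}$ be an $\ell_1$-projection of such a point onto $\Delta^{K-1}$. This is a standard window-selection rule [13, 14, 15].

**(2) Building the weight space.** Form pairs $(x_i,x_i')$ for $i\le\tau$:

- If $B\ge2$, take $\tau=t$ and $(x_i,x_i')=(x_i^1,x_i^2)$.
- If $B=1$, take $\tau=\lfloor t/2\rfloor$ and $(x_i,x_i')=(x_{2i}^1,x_{2i-1}^1)$.

Let $X,X'\in\mathbb R^{\tau\times K}$ have rows $s(x_i)^\top$ and $s(x_i')^\top$. Pad $X'$ with zero rows to length $\bar\tau$, the least power of two that is at least $\tau$.

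The orthonormal Haar basis of $\mathbb R^{\bar\tau}$ consists of a constant vector and the vectors

$$
\psi_I=|I|^{-1/2}\big(\mathbf 1_{\text{left half of }I}-\mathbf 1_{\text{right half of }I}\big),
$$

one for each dyadic interval $I$ with $|I|\ge2$. For $L\in\{1,2,4,\dots,\bar\tau\}$, call $\psi_I$ *fine* if $|I|\le L$. Let $H_L$ be the orthogonal projection onto the span of the other $\bar\tau/L$ basis vectors. Define

$$
Z_L=H_LX'+\sum_{\psi\text{ fine}:\ \|X'^\top\psi\|>2\nu}\psi\psi^\top X' .
$$

Let $\mathcal W_t\subseteq\mathbb R^\tau$ be the span of the columns of all the $Z_L$, with the padding rows deleted. Its dimension is at most $m:=K\lceil1+\log_2T\rceil$.

**(3) Estimating the class-wise risks.** For each $k$, let $w_k$ be the shortest $w\in\mathcal W_t$ with $X^\top w=e_k$. If there is none, or if $\tau=0$, write $\|w_k\|=\infty$. If $\|w_k\|^2\le1/n$, set

$$
\hat r_t(f)[k]=\sum_{i=1}^\tau w_k[i]\,\ell_{\rm sup}(f(x_i),k).\tag{2}
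$$

Otherwise, let $\hat r_t(f)[k]$ be the average loss on the class-$k$ examples in $D'$.

**Output.** Choose $f_{t+1}\in\arg\min_{f\in\mathcal F}\langle\hat q_{t+1},\hat r_t(f)\rangle$. A $1/T$-approximate minimizer suffices. This weighted risk minimization updates the entire model, including its features.

### 3.3 Performance Guarantee for Online Label Shift

Define the *effective number of labels*

$$
N_t=\min\Big\{\Lambda_t,\ \frac{\sigma^2\Lambda_t^2}{t}+\frac{\sigma^4\Lambda_t^4}{t\,(1+V_t)^2}\Big\}.\tag{3}
$$

If $B=1$ and $\Lambda_t<400(1+V_t)$, set $N_t=0$ instead. Write $\bar d=d+K^2/\sigma^2$.

**Theorem 1 (Regret of OLS-DFU).** *Under Assumptions 1 and 2,*

$$
\mathrm{Reg}\le\tilde O\Bigg(\Big(\frac{KV_T}{\sigma^2T}\Big)^{1/3}+\frac{\sqrt K}{\sigma\sqrt T}+\frac{\sqrt K}{\sigma\sqrt n}+\frac1T\sum_{t=1}^T\min\Big\{1,\sqrt{\frac{\bar d}{n+N_t}}\Big\}\Bigg).\tag{4}
$$

*The algorithm needs no knowledge of $C$, $\sigma$, $d$, $V_t$ or $\Lambda_t$.*

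All upper bounds are proved in Appendix B.

**How do feature updates enter the bound?** The first two terms are the familiar cost of tracking $q_t$. The third is the cost of estimating $C$, and it does not involve $d$. The last is the cost of learning the model, and there the unlabeled stream adds to the labeled sample size.

For example, take two classes, constant $\sigma$, $B\ge2$, and the sinusoidal shift of period $\sqrt T$ used in [4]. Then $V_T\asymp\sqrt T$, and $N_t\asymp t$ after the first period. The regret against the best model is $\tilde O(T^{-1/6}+n^{-1/2}+\sqrt{d/T})$, which can be small even when $d\gg n$.

**How much is the stream worth?** For constant $\sigma$ and $B\ge2$, write $\bar V=1+V_t$. Formula (3) has three regimes.

| Excitation | Order of $N_t$ |
|---|---|
| $\Lambda_t\ge t^{1/3}\bar V^{2/3}$ | $\Lambda_t$ |
| $\bar V\le\Lambda_t\le t^{1/3}\bar V^{2/3}$ | $\Lambda_t^4/(t\bar V^2)$ |
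| $\Lambda_t\le\bar V$ | $\Lambda_t^2/t$ |

The first row is what Principle 1 would give with known marginals. In the other two rows, the excitation lies below $t^{1/3}\bar V^{2/3}$, the usual rate for the cumulative squared tracking error. The stream is still useful there.

**Is anything in (1) lost?** The tracking term in (4) has $K^{1/3}$, whereas (1) has $K^{1/6}$ times a hidden Lipschitz constant. A single algorithm can have both guarantees.

**Corollary 2.** *Let each $f_t''$ be any model computed from $f_0$, $D'$ and $S_1,\dots,S_{t-1}$. Suppose, as in [4], that $p\mapsto\ell(g(\cdot;f_t'',p/q_0);\mathcal P_t)$ is $G$-Lipschitz on a known compact convex set $\mathcal D\subseteq\Delta^{K-1}$ containing every $q_t$. Given a second labeled set of the same size as $D'$, a hedged version of OLS-DFU satisfies both (4) and*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\Big(\ell(f_t;\mathcal P_t)-\ell\big(g(\cdot;f_t'',q_t/q_0);\mathcal P_t\big)\Big)\Big]\le\tilde O\Big(G\Big(\frac{V_T}{\sigma^2T}\Big)^{1/3}+\frac{G+\sqrt K}{\sigma}\Big(\frac1{\sqrt T}+\frac1{\sqrt n}\Big)\Big).
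$$

With unlimited labeled data, this gives (1) without the factor $K^{1/6}$ and with $\sigma$ in place of $\underline\sigma$.

### 3.4 Drift-Supervised Updates under Generalized Label Shift

Now let $D'$ come from training conditionals $P_k^{\rm train}$ that differ from the fixed test conditionals $P_k$. The quantities $C$, $\sigma$ and $\mathrm{Reg}$ still refer to the test domain. Put

$$
\eta=\max_k\big\|\mathbb E_{P_k^{\rm train}}f_0(x)-\mathbb E_{P_k}f_0(x)\big\|.
$$

**Theorem 3 (Generalized label shift).** *Modify step (3) to use (2) whenever $w_k$ exists. Under Assumptions 1 and 2,*

$$
\mathrm{Reg}\le\tilde O\Bigg(\Big(\frac{KV_T}{\sigma^2T}\Big)^{1/3}+\frac{\sqrt K}{\sigma}\Big(\frac1{\sqrt T}+\frac1{\sqrt n}+\eta\Big)+\frac1T\sum_{t=1}^T\min\Big\{1,\sqrt{\bar d/N_t}\Big\}\Bigg).
$$

If $f_0$ depends on $x$ only through the invariant feature $h(x)$, then $\eta=0$. The class $\mathcal F$ need not be invariant. Thus, without test labels, the learner competes with classifiers that use features whose meaning has changed since training.

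## 4 Lower Bounds

**Set-up.** Take $K=2$, $B=2$, labels $\pm1$, and the 0-1 loss of the highest-scoring label, with ties broken by a fixed rule. Let $d\ge100$ be even, let $d'=d/2-1$, and let $\mathcal X=\{0,\dots,d'\}\times\{\pm1\}$. Let $\mathcal F$ contain all classifiers on $\mathcal X$. Assumption 1 holds because $|\mathcal X|=d$. The prediction $f_0(0,z)$ is the point mass at $z$, and $f_0(j,z)$ is uniform for $j\ge1$.

Let $\mathfrak I(V,\lambda)$ be the set of label shift instances with $\sigma\ge1/6$, $V_T\le V$, and $\Lambda_t\ge\lambda t-1$ for all $t\le T$. Define

$$
N_t^*=\min\Big\{\lambda t,\ \lambda^2t+\frac{\lambda^4t^3}{V^2}\Big\},\qquad
\mathcal R=\Big(\frac VT\Big)^{1/3}+\frac1{\sqrt n}+\frac1T\sum_{t=1}^T\min\Big\{1,\sqrt{\frac d{n+N_t^*}}\Big\}.
$$

**Theorem 4 (Minimax rate).** *If $0<\lambda\le1/400$ and $4\log_2(2T)\le V\le T$, then*

$$
\frac{\mathcal R}{\log(2T)}\ \lesssim\ \inf_{\rm algorithms}\ \sup_{\mathfrak I(V,\lambda)}\mathrm{Reg}\ \le\ \tilde O(\mathcal R).
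$$

**Feature updates are necessary.** Call a method *$k$-frozen* if it uses $f_0$ and its labeled data to fix a family $\mathcal H$ of VC dimension at most $k$, and afterwards plays only members of $\mathcal H$. Reweighting methods are 1-frozen. Methods that retrain a linear layer on $k-1$ fixed features are $k$-frozen.

**Theorem 5 (Separation from frozen features).** *Let $T\ge2$ and $k\log d\le d/300$. For every $k$-frozen method, there is an instance with $\sigma=1/4$ and $V_T\le\log_2T$ on which*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\Big(\inf_{f\in\mathcal H}\ell(f;\mathcal P_t)-\inf_{f\in\mathcal F}\ell(f;\mathcal P_t)\Big)\Big]\gtrsim\min\{1,\sqrt{d/n}\},
$$

*while OLS-DFU has regret $\tilde O(T^{-1/3}+n^{-1/2}+\sqrt{d/T})$.*

For $n=d$ and $T=d^2$, the first quantity stays bounded away from zero and the second tends to zero. Appendix C proves both theorems.

## 5 Conclusion and Future Work

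Label drift creates a tracking cost, and it also supplies supervision. OLS-DFU uses that supervision to compete with the best feature extractor from few labels.

**Limitations and future work.** Our results are statistical. We assume access to a weighted risk minimizer and report no experiments. The gain requires drift in all label directions: if the marginals do not span $\mathbb R^K$, then $N_t=0$ and the last term of (4) falls back to $\min\{1,\sqrt{\bar d/n}\}$. We have not determined the optimal dependence on $K$, $\sigma$ and $B$. Test domains that keep changing also remain open.

## Appendix A. Further Related Work

**Non-stationarity as supervision.** Time-contrastive learning [16] uses non-stationarity to identify features. Roberts et al. [17] identify classes from label-shifted domains under an anchor condition. These are identifiability results. We use a few labels in place of anchors and obtain online rates.

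**Minimax rates for mixtures and label shift.** Temporal dependence among hidden labels helps to estimate the means of Gaussian and sub-Gaussian mixtures [18, 19]. Those works use block averages and assume Markov labels. We allow arbitrary class-conditionals and arbitrary paths. Maity et al. [20] give offline minimax rates for a single target distribution.

**Tracking.** Baby and Wang [21] use Haar thresholding to forecast sequences of bounded variation. Recent dynamic regret bounds for curved losses [22, 23] bear on the tracking subproblem. They do not address the first term of (1).

## Appendix B. Proofs of the Upper Bounds

### B.1 Concentration

Let $\delta=(2KT)^{-3}$, so that $\gamma=1+\sqrt{\log(1/\delta)}$. We use two standard facts about independent inputs $x_i$, which need not be identically distributed.

**Fact 1.** *For a fixed vector $a$, with probability at least $1-\delta$,*

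$$
\Big\|\sum_ia_i\big(f_0(x_i)-\mathbb Ef_0(x_i)\big)\Big\|\le\gamma\|a\|.
$$

The left side has second moment at most $\|a\|^2$. Changing $x_i$ changes it by at most $\sqrt2|a_i|$, so McDiarmid's inequality gives the claim.

**Fact 2.** *Let $\Phi$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $d$. Let $\mathcal W$ be a fixed subspace of dimension at most $m$. With probability at least $1-\delta$, for all $a\in\mathcal W$,*

$$
\sup_{\phi\in\Phi}\Big|\sum_ia_i\big(\phi(x_i)-\mathbb E\phi(x_i)\big)\Big|\lesssim\sqrt{d+m+\gamma^2}\,\|a\|.
$$

To see this, fix a unit vector $a$. For every probability measure $\pi$, the $L_2(\pi)$ metric entropy of $\Phi$ at scale $u\le1$ is $O(d\log(2/u))$ [24, Theorem 2.6.7]. Take $\pi$ to put mass $a_i^2$ on $x_i$. Symmetrization and Dudley's entropy integral then bound the expected supremum by $O(\sqrt d)$. By McDiarmid's inequality, the supremum exceeds its mean by $u$ with probability at most $e^{-2u^2}$. Now take a union bound over a $1/2$-net of the unit sphere of $\mathcal W$, of size at most $5^m$. The supremum is a seminorm in $a$, so passing from the net to the sphere costs a factor of two.

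We prove Theorems 1 and 3 together, with $\eta=0$ for Theorem 1. Put

$$
\varepsilon_0=\eta+\gamma/\sqrt n,\qquad \beta=\sqrt K\varepsilon_0/\sigma .
$$

Regret is at most one, and every claimed bound includes a term $\tilde O(\beta)$. We may therefore assume $\beta\le1/10$.

Let $A=\hat C^{-1}C$ and $p_t=Aq_t$, so that $p_t=\mathbb E[s(x_t^1)\mid D']$. At time $t$, let the rows of $Q$ and $Q'$ be the label marginals of the $x_i$ and the $x_i'$, respectively. Set

$$
M=QA^\top,\qquad M'=Q'A^\top,\qquad \Xi=X-M,\qquad \Xi'=X'-M'.
$$

These matrices are padded with zero rows whenever Haar vectors act on them.

Let $\mathcal E$ be the event that the following hold at all times.

- **(a)** Each column of $\hat C-C$ has norm at most $\varepsilon_0$. For Theorem 1, the labeled averages are also within $\tilde O(\sqrt{d/n})$ of $r(f)[k]$ for all $f$ and $k$.
- **(b)** The average of $s(x_i^1)-p_i$ over any $j$ consecutive rounds has norm at most $\nu/\sqrt j$.
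- **(c)** $\|\Xi'^\top\psi\|\le\nu$ for every Haar vector $\psi$. Also, $\|\Xi'^\top b\|\le\sqrt K\nu\|b\|$ for every $L$ and every $b$ in the column space of $H_LM$.
- **(d)** $\|\Xi^\top w\|\le\sqrt m\,\nu\|w\|$ for all $w\in\mathcal W_t$. Also, the bound of Fact 2 holds on $\mathcal W_t$ for each of the $K$ loss classes.

Part (a) follows from Fact 1 and from Fact 2 with a one-dimensional subspace. For (b) and (c), condition on $D'$ and apply Fact 1, using an orthonormal basis for each subspace. For (d), condition also on the $x_i'$. This fixes $\mathcal W_t$ and leaves the law of the $x_i$ unchanged. We use the facts at most $8KT^2$ times, so $\mathbb P(\mathcal E)\ge1-1/T$.

By (a), $\|\hat C-C\|\le\beta\sigma$. Hence $0.9\sigma\le\hat\sigma\le1$ and $1\le\nu\le2\gamma/\sigma$. Each column of $A-I=\hat C^{-1}(C-\hat C)$ has norm at most $\varepsilon_0/\hat\sigma$. Consequently,

$$
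\max\{\|A-I\|,\ \|A-I\|_{1\to1}\}\le\tfrac19,\qquad \|p_t-q_t\|\le2\varepsilon_0/\sigma,\qquad \|p_t-q_t\|_1\le2\beta.\tag{5}
$$

In particular, $(p_i)_{i\le t}$ has variation at most $2V_t$ in both $\ell_1$ and $\ell_2$.

### B.2 Tracking the marginal

**Lemma 6.** *On $\mathcal E$, step (1) satisfies*

$$
\frac1T\sum_{t=1}^T\|\hat q_t-q_t\|_1\lesssim\Big(\frac{\rho^2V_T}T\Big)^{1/3}+\frac\rho{\sqrt T}+\max_t\|p_t-q_t\|_1 .
$$

*The same bound holds in $\ell_2$ if step (1) is run in $\ell_2$ with $\rho=\nu$. The projection may be onto any compact convex subset of the simplex that contains all the $q_t$.*

*Proof.* Write $|\cdot|$ for the norm in use, and let $b_0=\max_t|p_t-q_t|$. Call round $t$ *$j$-steady* if $j<t$ and

$$
\sum_{i=t-j+1}^t|p_i-p_{i-1}|\le\rho/\sqrt j .
$$

A $j$-steady round is also $j'$-steady for every $j'\le j$. By (b), $p_t$ then lies in the first $j$ balls used to compute $\hat q_t$. So $\hat\jmath\ge j$, and the selected point is within $4\rho/\sqrt j$ of $p_t$. Projection at most doubles its distance to $q_t$, which gives

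$$
|\hat q_t-q_t|\le8\rho/\sqrt j+2b_0 .
$$

Each increment of $(p_i)$ occurs in at most $j$ windows. Hence at most $j+2j^{3/2}V_T/\rho$ rounds are not $j$-steady.

Fix a power of two $W\ge1$. Group the rounds that are not $W$-steady by the least power of two $j$ at which steadiness fails. The error in such a round is $O(\rho/\sqrt j+b_0)$. For $j=1$ this holds because the error is at most $2$ and $\rho\ge1$. The total error is therefore at most a constant times

$$
Tb_0+\frac{\rho T}{\sqrt W}+\sum_{j=1,2,4,\dots,W}\big(\rho\sqrt j+jV_T\big)\ \lesssim\ Tb_0+\frac{\rho T}{\sqrt W}+\rho\sqrt W+WV_T .
$$

Choose $W$ within a factor of two of $\min\{T,(\rho T/V_T)^{2/3}\}$. This is possible since $V_T\le2T$. ∎

### B.3 The weight space captures the excitation

Let $\Pi$ be the orthogonal projection onto $\mathcal W_t$.

**Lemma 7.** *There is a universal $c_1\in(0,1]$ with the following property. On $\mathcal E$, if $N_t>0$ and $\Lambda_t\ge288K\nu^2$, then*

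$$
\sigma_{\min}(\Pi M)^2\ge c_1N_t/\gamma^4 .
$$

*Proof.* Put $E=\Lambda_t/8$ and $v=2(1+V_t)$. The padded rows of $M'$ have $\ell_2$ variation at most $v$. We first check that

$$
\sigma_{\min}(M)\ge\sqrt E,\qquad \|M-M'\|\le\sqrt E/6,\qquad \sqrt K\nu\le\sqrt E/6.\tag{6}
$$

The last inequality is the hypothesis on $\Lambda_t$. If $B\ge2$, then $Q=Q'$ and $\sigma_{\min}(Q)^2=\Lambda_t$, so (5) gives the other two.

If $B=1$, then $N_t>0$ implies $\Lambda_t\ge400(1+V_t)$. The entries of $Q-Q'$ have magnitude at most one, so $\|Q-Q'\|_F^2\le V_t$. For every unit vector $u$,

$$
\Lambda_t\le\|Qu\|^2+\|Q'u\|^2+1\le3\|Qu\|^2+2V_t+1 .
$$

Thus $\sigma_{\min}(Q)^2\ge\Lambda_t/4$. By (5), we get $\sigma_{\min}(M)^2\ge E$ and $\|M-M'\|^2\le(10/9)^2\Lambda_t/400\le E/36$. This proves (6).

*The error at fine scales.* Let $\theta_\psi=M'^\top\psi$. We can write

$$
Z_L=M+(M'-M)+H_L\Xi'+R_L,\qquad R_L=\sum_{\psi\text{ fine}}\psi\,\zeta_\psi^\top,
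$$

where $\zeta_\psi=\Xi'^\top\psi$ if $\psi$ passes the threshold, and $\zeta_\psi=-\theta_\psi$ otherwise. By (c), the first case implies $\|\zeta_\psi\|\le\nu<\|\theta_\psi\|$, and the second implies $\|\theta_\psi\|\le3\nu$. In both cases $\|\zeta_\psi\|^2\le3\nu\|\theta_\psi\|$.

Pairing the two halves of $I$ shows that $\|\theta_{\psi_I}\|$ is at most $\frac12\sqrt{|I|}$ times the variation inside $I$. Dyadic intervals of equal length are disjoint, so

$$
\|R_L\|_F^2\le\tfrac32\nu v\sum_{l=2,4,\dots,L}\sqrt l\le6\nu v\sqrt L,\qquad R_1=0 .
$$

Let $L$ be the largest power of two not exceeding

$$
\min\Big\{\bar\tau,\ \max\Big\{1,\Big(\frac{E}{216\nu v}\Big)^2\Big\}\Big\}.
$$

Then $\|R_L\|\le\sqrt E/6$.

*Correlation with the path.* Fix a unit vector $u$, and set $a=Mu$ and $z=Z_Lu$. By (6), $\|a\|\ge\sqrt E$. The coarse noise $H_L\Xi'u$ may be much longer than $a$, but its inner product with $a$ is small. Indeed, (c) and (6) give

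$$
|\langle a,H_L\Xi'u\rangle|\le\|\Xi'^\top H_LMu\|\le\sqrt K\nu\|a\|\le\|a\|^2/6,\qquad \|H_L\Xi'u\|\le\nu\sqrt{\bar\tau/L}.
$$

The vectors $(M'-M)u$ and $R_Lu$ each have norm at most $\|a\|/6$. Therefore

$$
\langle a,z\rangle\ge\tfrac12\|a\|^2,\qquad \|z\|\le\tfrac43\|a\|+\nu\sqrt{\bar\tau/L}.
$$

Deleting the padding puts $z$ in $\mathcal W_t$. It preserves $\langle a,z\rangle$ and does not increase $\|z\|$. Hence

$$
\|\Pi a\|^2\ge\frac{\langle a,z\rangle^2}{\|z\|^2}\gtrsim\min\Big\{E,\frac{E^2L}{\nu^2\bar\tau}\Big\}.
$$

If $L=\bar\tau$, the minimum is $E$, because $E\ge\nu^2$. Otherwise $L\gtrsim1+E^2/(\nu v)^2$. Since $\bar\tau\le2t$, in both cases

$$
\|\Pi Mu\|^2\gtrsim\min\Big\{E,\ \frac{E^2}{\nu^2t}+\frac{E^4}{\nu^4tv^2}\Big\}.
$$

Substituting $\nu\le2\gamma/\sigma$ completes the proof. ∎

### B.4 Proof of Theorems 1 and 3

Work on $\mathcal E$. Its complement contributes at most $1/T$ to the regret.

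*The error of the stream estimate.* Suppose $w_k$ exists. Fix $f$, let $\phi(x)=\ell_{\rm sup}(f(x),k)$, and let $\mu_\phi=(\mathbb E_{P_j}\phi)_{j\le K}\in[0,1]^K$. The error of (2) equals

$$
\sum_iw_k[i]\big(\phi(x_i)-\mathbb E\phi(x_i)\big)+\langle\mu_\phi,\,Q^\top w_k-e_k\rangle .
$$

By (d), the first part is $O(\sqrt{d+m+\gamma^2}\,\|w_k\|)$, uniformly in $f$. For the second part, the constraint $X^\top w_k=e_k$ reads $AQ^\top w_k+\Xi^\top w_k=e_k$. Therefore

$$
Q^\top w_k-e_k=C^{-1}(\hat C-C)e_k-A^{-1}\Xi^\top w_k .
$$

By (a), (d) and (5), this vector has $\ell_1$ norm at most $\beta+2\sqrt{Km}\,\nu\|w_k\|$. So, uniformly in $f$, the error of (2) is at most

$$
\beta+\tilde O\big(\sqrt{\bar d}\,\|w_k\|\big).\tag{7}
$$

*The size of the weights.* Suppose first that $c_1N_t/\gamma^4\ge288m\nu^2$. Since $\Lambda_t\ge N_t$, Lemma 7 applies. By (d), $\|\Pi\Xi\|\le\sqrt m\,\nu\le\frac12\sigma_{\min}(\Pi M)$. Hence $\sigma_{\min}(\Pi X)\ge\frac12\sqrt{c_1N_t}/\gamma^2$. The vector $\Pi X(X^\top\Pi X)^{-1}e_k$ is feasible in step (3), so

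$$
\|w_k\|\le2\gamma^2/\sqrt{c_1N_t}.\tag{8}
$$

If instead $c_1N_t/\gamma^4<288m\nu^2$, then $N_t\le\tilde O(K/\sigma^2)$. In that case $1\le\tilde O(\sqrt{\bar d/N_t})$.

Let $\Gamma_t=\min\{1,\sup_f\|\hat r_t(f)-r(f)\|_\infty\}$. For the rule of Theorem 3, these two cases and (7) give

$$
\Gamma_t\le\beta+\tilde O\big(\min\{1,\sqrt{\bar d/N_t}\}\big).
$$

For the rule of Theorem 1, (a) and (7) bound the error in coordinate $k$ by $\beta+\tilde O(\sqrt{\bar d}\min\{\|w_k\|,n^{-1/2}\})$. The same two cases, with $\max\{n,N_t\}\ge(n+N_t)/2$, give

$$
\Gamma_t\le\beta+\tilde O\Big(\min\Big\{1,\sqrt{\bar d/(n+N_t)}\Big\}\Big).
$$

*The regret.* For $t\ge2$ and every $f\in\mathcal F$,

$$
\big|\langle\hat q_t,\hat r_{t-1}(f)\rangle-\langle q_t,r(f)\rangle\big|\le\|\hat r_{t-1}(f)-r(f)\|_\infty+\|\hat q_t-q_t\|_1 .
$$

The model $f_t$ minimizes the estimated loss, and its excess loss is at most one. Its excess loss is therefore at most $2\Gamma_{t-1}+2\|\hat q_t-q_t\|_1+1/T$. Round 1 contributes at most $1/T$ to the average. Averaging over $t$ and applying Lemma 6, with $\rho\le2\gamma\sqrt K/\sigma$ and (5), proves both theorems. ∎

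### B.5 Proof of Corollary 2

Run two candidates, neither of which uses the second labeled set $D''$. The first, $f_t^{(1)}$, is OLS-DFU. The second is $f_t^{(2)}=g(\cdot;f_t'',\hat q_t/q_0)$, where $\hat q_t$ comes from the $\ell_2$ version of step (1), projected onto $\mathcal D$. The first candidate satisfies (4). By Lemma 6, (5) and the Lipschitz condition, the second satisfies the inequality in the corollary.

Let $\tilde r(f)$ be the vector of class-wise average losses on $D''$. Independence gives

$$
\mathbb E\|\tilde r(f_t^{(j)})-r(f_t^{(j)})\|_\infty\le\sqrt{K/n},\qquad j=1,2.
$$

Choose between the candidates by Hedge [25], with losses $\langle s(x_t^1),\tilde r(f_t^{(j)})\rangle$. For two experts and losses in $[-U,U]$, Hedge has cumulative regret $O(U\sqrt T)$ on every loss sequence. Here $U=\sqrt K/\hat\sigma$.

Given the labeled sets and the past, the loss of expert $j$ has mean $\langle p_t,\tilde r(f_t^{(j)})\rangle$. When $D'$ satisfies (a), this mean differs from $\ell(f_t^{(j)};\mathcal P_t)$ by at most $2\beta+\|\tilde r(f_t^{(j)})-r(f_t^{(j)})\|_\infty$. So the expected average loss of the combination exceeds that of either candidate by at most

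$$
O\Big(\frac{\sqrt K}{\sigma\sqrt T}+\beta+\sqrt{K/n}+\frac1T\Big).
$$

Both claimed bounds absorb this term. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 The hard instances

Let $\mu$ give mass $1/4$ to each point $(0,z)$ and mass $1/(4d')$ to each $(j,z)$ with $j\ge1$. For $\omega\in\{\pm1\}^{d'}$ and $0\le\epsilon\le1/2$, define

$$
\kappa_\omega(0,z)=z/2,\qquad \kappa_\omega(j,z)=\epsilon\,\omega_jz\quad(j\ge1).
$$

Write $\kappa_0$ for this function when $\epsilon=0$. These functions have mean zero under $\mu$, and in $L_2(\mu)$,

$$
\langle\kappa_0,\kappa_0\rangle=\langle\kappa_0,\kappa_\omega\rangle=\tfrac18,\qquad \langle\kappa_\omega,\kappa_\omega\rangle=\tfrac18+\tfrac{\epsilon^2}2 .\tag{9}
$$

Unless stated otherwise, take $P_y=(1+y\kappa_\omega)\mu$ and $q_t[y]=(1+y\theta_t)/2$, with $\theta_t\in[-1,1]$. Then $\sigma=1/4$, the inputs in round $t$ have law $(1+\theta_t\kappa_\omega)\mu$, and $\|q_t-q_{t-1}\|_1=|\theta_t-\theta_{t-1}|$. Excess loss is nonnegative in every round, because $\mathcal F$ contains all classifiers. We repeatedly use $\mathrm{KL}\le\chi^2$.

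In a rotated orthonormal basis, $q_t=(1,\theta_t)/\sqrt2$. The bound $\lambda_{\min}\ge\det/\mathrm{tr}$ gives, for any set $I$ of rounds on which $\theta$ has mean $\bar\theta$,

$$
\lambda_{\min}\Big(\sum_{i\in I}q_iq_i^\top\Big)\ge\frac14\sum_{i\in I}(\theta_i-\bar\theta)^2 .\tag{10}
$$

**A schedule with little variation.** Let $\xi_t=1$ if $\lfloor\log_2t\rfloor$ is even, and $\xi_t=0$ otherwise. This sequence switches at most $\log_2T$ times. For $t\ge2$, each of its two values occupies at least a quarter of the first $t$ rounds.

Suppose $\theta_i-\theta_j\ge5\sqrt\lambda$ whenever $\xi_i=1$ and $\xi_j=0$. Then (10) gives

$$
\Lambda_t\ge\frac1{4t}\sum_{i<j\le t}(\theta_i-\theta_j)^2\ge\frac1{4t}\cdot\frac{3t^2}{16}\cdot25\lambda\ge\lambda t\qquad(t\ge2).\tag{11}
$$

In particular, $\Lambda_t\ge\lambda t-1$ for all $t$.

### C.2 Proof of Theorem 4

For the upper bound, apply Theorem 1. If $\lambda t\ge2$, then $\Lambda_t\ge\lambda t/2$, and so $N_t\gtrsim N_t^*$. Otherwise $N_t^*\le2\le2n$. Thus $n+N_t\gtrsim n+N_t^*$ in every round. Also $\bar d\lesssim d$ and $T^{-1/2}\le(V/T)^{1/3}$.

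For the lower bound we treat the three terms of $\mathcal R$ separately.

The first two use the same two-point argument. Suppose both class-conditionals equal $\mu$ on $\{j\ge1\}$, and two instances have $\theta_t=a$ and $\theta_t=-a$. The excess losses of any classifier in the two instances sum to at least $a/2$. If the laws of the data have KL divergence at most $1/2$, Pinsker's inequality shows that the mean of the two expected excess losses is at least $a/8$.

**The tracking term.** This part follows the block construction of [26, 3]. Let $\epsilon=0$, $b=\lceil(T/V)^{2/3}\rceil$ and $a=1/(4\sqrt b)$. Set $\theta_t=1/2$ when $\xi_t=1$. Split the other rounds, in order, into groups of $b$, the last possibly shorter. On each group set $\theta_t=\pm a$, with an independent uniform sign.

The variation is at most $\log_2T+2aT/b\le V$. The gap between the two kinds of rounds is at least $1/4\ge5\sqrt\lambda$, so (11) applies. Flipping one group's sign changes the law of the data by KL divergence at most $2ba^2=1/8$. Each of at least $T/4$ rounds therefore has expected excess loss at least $a/8$. Hence $\mathrm{Reg}\gtrsim(V/T)^{1/3}$ on some instance.

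**The labeled-sample term.** Let $a=1/(4\sqrt n)$, and consider the two instances

$$
P_y^\pm=\big(1+(y\mp a)\kappa_0\big)\mu,\qquad \theta_t^\pm=\xi_t/2\pm a .
$$

Both confusion matrices have determinant $1/4$ and norm at most $\sqrt2$, so $\sigma\ge1/6$. Both paths have variation at most $\log_2T$ and satisfy (11).

In both instances the inputs of round $t$ have law $(1+\xi_t\kappa_0/2)\mu$, so the stream cannot distinguish them. The labeled sets have KL divergence at most $2n\cdot(4a^2/8)/(3/8)=1/6$. Applying the two-point argument to the rounds with $\xi_t=0$ gives $\mathrm{Reg}\gtrsim n^{-1/2}$ on one of the two instances.

**The feature-learning term.** We hide the excitation in short pulses that are too weak to locate.

**Lemma 8.** *For each $2\le t_0\le T$, there is a random path, chosen independently of $\omega$ and $\epsilon$, with the following properties.*

1. *It always satisfies $V_T\le V$ and $\Lambda_t\ge\lambda t-1$ for all $t$.*
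2. *At least $t_0/4$ rounds $t\le t_0$ have $\mathbb P(\theta_t=0)\ge1/2$.*
3. *The law of $S_1,\dots,S_{t_0}$ under $\kappa_\omega$ has KL divergence $O(\epsilon^2(1+N_{t_0}^*))$ from its law under $\kappa_0$. Both laws are averaged over the path.*

*Proof.* Let $b=\lceil(100\lambda t_0/V)^2\rceil$. Then

$$
N_{t_0}^*\asymp\lambda t_0\min\{1,\lambda b\}.
$$

*Case 1: $\lambda b>1/16$.* Take $\theta_t=5\sqrt\lambda\,\xi_t$. Properties 1 and 2 follow from Section C.1. Each input contributes $\chi^2$ divergence $\theta_t^2\epsilon^2/2$. The total KL divergence is thus at most $25\lambda t_0\epsilon^2\lesssim\epsilon^2N_{t_0}^*$.

*Case 2: $\lambda b\le1/16$.* Let $J=\lfloor1/(8\lambda b)\rfloor\ge2$. A *period* consists of $J$ blocks of $b$ rounds, so its length satisfies

$$
\frac1{16\lambda}\le Jb\le\frac1{8\lambda}.
$$

Independently in each period, choose a uniform block and a uniform sign. Set $\theta_t=\pm b^{-1/2}$ on that block and $\theta_t=0$ elsewhere. Use $\lceil t_0/(Jb)\rceil\le16\lambda t_0+1$ periods. After them, run the path $5\sqrt\lambda\,\xi$ from its beginning. Truncate the whole path at $T$.

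The variation is at most

$$
2b^{-1/2}(16\lambda t_0+1)+\tfrac14\log_2(2T)\le0.32V+2+V/16\le V .
$$

By (10), each complete period has excitation at least $\frac14(1-1/J)\ge\frac18\ge\lambda Jb$. The least eigenvalue is superadditive, and an incomplete period causes a deficit of at most $\lambda Jb\le1/8$. Together with (11), this proves property 1. Property 2 holds because $J\ge2$.

For property 3 we use the second-moment method for mixtures [28]. Relative to the product measure of $\mu$, the inputs in one period have density

$$
\mathcal L_\kappa=\frac1J\sum_{i=1}^J\mathcal L_{\kappa,i},\qquad
\mathcal L_{\kappa,i}=\frac12\sum_{\pm}\ \prod_{x\in\text{block }i}\Big(1\pm\frac{\kappa(x)}{\sqrt b}\Big).
$$

Each product has $2b$ factors. By the inequality of arithmetic and geometric means,

$$
\mathcal L_{\kappa_0,i}\ge\Big(1-\frac1{4b}\Big)^b\ge\frac34 .
$$

Let $F(u)=\frac12[(1+u)^{2b}+(1-u)^{2b}]$. Integrating factor by factor gives

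$$
\int\mathcal L_{\kappa,i}\,\mathcal L_{\kappa',i}=F\big(\langle\kappa,\kappa'\rangle/b\big).
$$

On $[0,1/(4b)]$ we have $F'\le be^{1/2}\le2b$. So, by (9),

$$
\int(\mathcal L_{\kappa_\omega,i}-\mathcal L_{\kappa_0,i})^2=F\Big(\frac1{8b}+\frac{\epsilon^2}{2b}\Big)-F\Big(\frac1{8b}\Big)\le\epsilon^2 .
$$

Under the product measure, these $J$ differences are independent and have mean zero. The $\chi^2$ divergence for one period is therefore

$$
\int\frac{(\mathcal L_{\kappa_\omega}-\mathcal L_{\kappa_0})^2}{\mathcal L_{\kappa_0}}\le\frac43\cdot\frac{J\epsilon^2}{J^2}=\frac{4\epsilon^2}{3J}.
$$

The periods are independent, and $1/J\le16\lambda b\le1$. The total KL divergence is thus $O(\epsilon^2(\lambda^2t_0b+1))=O(\epsilon^2(N_{t_0}^*+1))$. ∎

Fix $t_0\ge2$. Draw $\omega$ uniformly and use the path from Lemma 8. The labeled set has KL divergence at most $n\epsilon^2$ from its law under $\kappa_0$. Mutual information is at most the average KL divergence to any fixed law, so

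$$
I(\omega;D',S_1,\dots,S_{t_0})\lesssim\epsilon^2(n+N_{t_0}^*).
$$

Choose $\epsilon\asymp a_{t_0}$, where $a_t:=\min\{1,\sqrt{d/(n+N_t^*)}\}$, with a constant small enough that $\epsilon\le1/2$ and this information is at most $d'/64$.

For $t\le t_0$, let $\hat\omega_j$ be the label that $f_t$ assigns to $(j,+1)$, and let $d_H$ denote Hamming distance. If $\hat\omega$ were independent of $\omega$, Hoeffding's inequality would give $\mathbb P(d_H(\hat\omega,\omega)\le d'/4)\le e^{-d'/8}$. Applying data processing to this event gives the distance form of Fano's inequality [27]:

$$
\mathbb P\big(d_H(\hat\omega,\omega)\le d'/4\big)\le\frac{I(\omega;\hat\omega)+\log2}{d'/8}\le\frac14 .\tag{12}
$$

The last step uses $d'\ge49$.

When $\theta_t=0$, the Bayes label at $(j,+1)$ is $\omega_j$, and a wrong label there costs $\epsilon/(4d')$. Consider a round covered by property 2. With probability at least $1/4$, both $\theta_t=0$ and $d_H(\hat\omega,\omega)>d'/4$ hold. Its expected excess loss is thus at least $\epsilon/64$. Hence some instance in $\mathfrak I(V,\lambda)$ has

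$$
\mathrm{Reg}\gtrsim t_0a_{t_0}/T .
$$

For $t_0=1$, this bound already follows from the tracking term. Finally,

$$
\frac1T\sum_{t=1}^Ta_t\le\Big(\sum_{t=1}^T\frac1t\Big)\max_{t_0\le T}\frac{t_0a_{t_0}}T\lesssim\log(2T)\,\max_{t_0\le T}\frac{t_0a_{t_0}}T .
$$

Taking the largest of the three lower bounds proves the theorem. ∎

### C.3 Proof of Theorem 5

Take $\theta_t=\xi_t/2$, a uniform $\omega$, and $\epsilon=\min\{1/2,\sqrt{d'/(128n)}\}$. Then $V_T\le\log_2T$. By (11) with $\lambda=1/100$, we have $\Lambda_t\ge t/100$ for $t\ge2$. Hence $N_t\gtrsim t$ for $t\ge2$, and Theorem 1 gives the stated bound for OLS-DFU for every $\omega$.

Now consider a best member of $\mathcal H$ at $\theta=0$, chosen with full knowledge of $\omega$. Let $\hat\omega$ list its labels on the points $(j,+1)$, $j\ge1$. By Sauer's lemma, $\mathcal H$ realizes at most $(d'+1)^k\le d^k$ such lists. Therefore

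$$
I(\omega;\hat\omega)\le I(\omega;\mathcal H)+k\log d\le n\epsilon^2+d/300\le d'/64 .
$$

By (12), this best member has expected excess loss at least $\frac34\cdot\frac\epsilon{16}$ at $\theta=0$. At least $T/4$ rounds have $\theta_t=0$. Since $\epsilon\asymp\min\{1,\sqrt{d/n}\}$, the claimed lower bound holds on average over $\omega$, and hence for some $\omega$. ∎
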